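# The Communication Cost of Distributed Sparse Regression for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear regression when the samples are split among machines that send a limited number of bits to a fusion center. We determine the communication needed for support recovery, and for estimation up to a constant factor in accuracy, for every deterministic design and at every signal-to-noise ratio. The bounds match up to factors polynomial in the sparsity and polylogarithmic in the other parameters. When the machines share a design, the optimal number of bits is the reciprocal of the signal energy that one machine can capture in a single greedy step, under a least favorable prior. A related spectral criterion covers a given number of machines with different designs. The lower bounds allow arbitrary interaction, and the matching scheme alternates between averaging and voting. As an application, we compute the exact communication exponent for incoherent frames.

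## 1 INTRODUCTION

Sparse linear regression is a basic model in high-dimensional statistics and signal processing. A response depends on $d$ explanatory variables through
$$y=x^\top\theta+\sigma\xi,$$
where $\xi\sim\mathcal N(0,1)$ and the unknown vector $\theta\in\mathbb R^d$ has at most $K\ll d$ nonzero entries. The goal is to find the support of $\theta$, or to estimate $\theta$ itself.

Often the samples are held by $M$ machines whose links to a fusion center have low capacity. Averaging debiased Lasso estimates attains the centralized error rate with order $d$ numbers per machine (Lee et al., 2017). For very weak signals, communication linear in $d$ is in general unavoidable (Shamir, 2014; Braverman et al., 2016; Han et al., 2018). Stronger signals allow voting schemes, in which each machine sends only a few indices. These can succeed even when every individual machine fails (Amiraz et al., 2022a; Fonseca and Nadler, 2023).

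Our starting point is the work of Amiraz, Krauthgamer and Nadler (2022b) on distributed orthogonal matching pursuit (OMP). Their design matrices are deterministic and may be identical across machines, so many machines may err in the same way. Assuming small coherence, they showed that about $Kd^{(1-\sqrt r)^2}$ machines, each sending $O(K\log d)$ bits, recover the support at a signal-to-noise ratio (SNR) $r<1$. They conjectured that such short messages cannot suffice at low SNR. They also asked for the optimal communication as a function of the SNR, over all distributed algorithms.

The answer depends on the design, and coherence does not determine it (Remark 4.1). The full problem is therefore to identify the property of a design that governs communication, and to find a scheme that is optimal for each design.

Our main contribution is a solution to this problem, up to factors polynomial in $K$ and polylogarithmic in the other parameters. Suppose the center holds a current estimate $c$. One machine inspects its data and chooses a unit vector $u$, aiming to capture as much as possible of the unexplained signal $X(\theta-c)$. An OMP step does this with $u$ restricted to the normalized columns of $X$. Let $\Gamma$ be the expected energy captured by the best choice of $u$, in units of $\sigma^2$, for the least favorable prior and estimate. Theorem 4.1 shows that
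$$\text{optimal number of bits}\ \approx\ 1/\Gamma .$$
Thus an optimization over all interactive schemes on any number of machines reduces to one greedy step on one machine. No assumption on the design or on the SNR is needed. Theorems 4.2 and 4.3 give a corresponding criterion for $M$ machines with different designs. Theorem 4.4 derives the exact exponent for incoherent frames, and settles the above question and conjecture for these designs.

The proofs rest on two results. The first is a strong data processing inequality that depends on the posterior covariance only through an *expectation*. This matters because voting exploits rare events, on which that covariance is large. The second is a compression lemma, which turns large posterior eigenvalues into short, informative messages.

The general scheme assumes that the designs are known to the center, and it is not computationally light. We discuss these limitations in Section 5.

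**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the semidefinite order. For a symmetric matrix $A$ with eigenvalues $\lambda_i$, we set $\operatorname{tr}(A-\tau)_+=\sum_i\max(\lambda_i-\tau,0)$. Logarithms are natural unless indicated, and $d\ge2$.

## 2 PROBLEM SETUP

Machine $m\in[M]$ observes
$$y^{(m)}=X^{(m)}\theta+\sigma\xi^{(m)},\tag{1}$$
where the noises $\xi^{(m)}\sim\mathcal N(0,I_n)$ are independent. The matrices $X^{(m)}\in\mathbb R^{n\times d}$ are arbitrary, and $x_{\max}$ denotes their largest column norm. The vector $\theta$ lies in an arbitrary set $\Theta$ of vectors with $\|\theta\|_0\le K$ and $\|\theta\|_\infty\le\theta_{\max}$. The designs, $\sigma$ and $\Theta$ are known to all parties.

We treat two tasks together, using a pseudometric $\rho$ and a tolerance $\varepsilon$:

- *Support recovery:* $\rho(\theta,\theta')=\mathbb 1\{\operatorname{supp}\theta\ne\operatorname{supp}\theta'\}$ and $\varepsilon=0$.
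- *Estimation:* $\rho(\theta,\theta')=\|\theta-\theta'\|$ and $\varepsilon>0$.

A scheme is *$\varepsilon$-accurate* if its output satisfies $\Pr_\theta[\rho(\hat\theta,\theta)\le\varepsilon]\ge0.9$ for all $\theta\in\Theta$.

Schemes may be randomized and fully interactive. At each step, the transcript so far determines which machine sends the next bit, or that the scheme stops. The transcript is visible to all machines. The *cost* is the maximal total number of bits sent. This is the blackboard model, which a star network implements by letting the center broadcast what it receives. A *round* is a batch of messages that can be sent simultaneously. The *$q$-fold network* contains $q$ copies of each machine, with the same design and independent noises.

For a budget of $B$ bits, $\tilde O(\cdot)$ hides factors polylogarithmic in $d$, $B$, $\theta_{\max}x_{\max}/\sigma$ and, for estimation, $\theta_{\max}/\varepsilon$.

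## 3 AN AVERAGING AND VOTING SCHEME

The scheme keeps weights on a finite net $\Theta_0\subseteq\Theta$ and works in stages. Each stage returns a tentative answer $a$ and a set $G$ of weight at most $1/8$. With high probability, either $a$ is accurate or $G$ contains the true vector. The weights in $G$ are then doubled. The true weight cannot be doubled too often, so most tentative answers are accurate.

A stage first averages the responses along the directions in which the weighted candidates vary most. This leaves a set $U$ of candidates, with weighted mean $c$. Let $P_m$ be the projection onto the directions measured at machine $m$. The remaining signal of a candidate is
$$v_m(\theta)=(I-P_m)X^{(m)}(\theta-c)/\sigma .\tag{2}$$

The machines then vote for half-spaces. A list $\theta_1,\dots,\theta_k\in U$ sent by machine $m$ *approves* the set
$$\{\theta\in U:\langle z,v_m(\theta)\rangle\ge\|z\|^2/4\},\qquad z=\frac1k\sum_{i=1}^kv_m(\theta_i).\tag{3}$$
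A *ballot* $b$ is a possibly empty collection of lists. It approves the union $A(b)$ of their sets, and its *size* is their total length. If the vectors $v_m(\theta)$ are nonzero and orthogonal, a list of length one is an ordinary vote for one candidate. The parameters and the voting rule are specified in Appendix A.2.

**Algorithm 1: Stage.** Input: a probability vector $w$ on a set $V$.

1. The center chooses projections $P_1,\dots,P_M$.
2. Fresh copies of each machine $m$ send $P_my^{(m)}$, quantized. Let $U$ be the set of candidates that agree with the averages.
3. If $w(U)\le1/8$, return $G=U$ and an arbitrary $a$. Otherwise compute $c$ and a tentative answer $a=a(c)$.
4. Fresh copies of each machine compute ballots and report their sizes.
5. The center requests a random sample of the ballots. Return $a$ and the set $G$ of candidates approved by at least $h$ of them.

**Algorithm 2: Average-and-Vote.**

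1. Each machine sends its least squares estimate over $\Theta_0$. Let $V$ contain the candidates that fit all these estimates, and let $w$ be uniform on $V$.
2. For $t=1,\dots,T$, compute $(a_t,G_t)=\mathrm{Stage}(w)$, double the weights in $G_t$, and normalize.
3. Output a vector that is within $3\varepsilon$ of more than half of the answers $a_t$.

**Related Works.** The outer loop is the multiplicative weights method (Littlestone and Warmuth, 1994). Feldman (2017) combined it with a minimax argument to characterize statistical query complexity. The lists in (3) come from Maurey's empirical method (Pisier, 1981), which Acharya et al. (2019) used to compress iterates in distributed learning. Alternating between votes and a broadcast update follows the DJ-OMP scheme of Amiraz et al. (2022b).

## 4 THEORETICAL RESULTS

**Diffuse Priors.** A *prior* is a finitely supported probability measure $\pi$ on $\Theta$. The best success probability without communication is
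$$p(\pi)=\sup_{a\in\mathbb R^d}\pi\{\theta:\rho(\theta,a)\le\varepsilon\}.$$
We call $\pi$ *diffuse* if $p(\pi)\le3/4$. We assume that a diffuse prior exists. Otherwise $\Theta$ has diameter at most $2\varepsilon$.

**Posterior Spectrum.** Given $\theta\sim\pi$ and a vector $c\in\mathbb R^d$, let $t_m=X^{(m)}(\theta-c)/\sigma$. Define
$$S_m=\mathrm E\big[t_mt_m^\top\,\big|\,y^{(m)}\big],\qquad \psi_m(\pi,c,\tau)=\mathrm E\operatorname{tr}(S_m-\tau)_+ .\tag{4}$$
These quantities involve only one machine. If all machines have the same design $X$, we drop the index $m$ and define the *greedy gain*
$$\Gamma=\inf_{\pi\text{ diffuse},\ c}\ \sup_{u}\ \frac{\mathrm E\langle u(y),X(\theta-c)\rangle^2}{\sigma^2}=\inf_{\pi\text{ diffuse},\ c}\mathrm E\|S\|,\tag{5}$$
where $u$ ranges over maps from responses to unit vectors. For general designs we define
$$\Psi(\tau)=\inf_{\pi\text{ diffuse},\ c}\ \sum_{m=1}^M\psi_m(\pi,c,\tau).\tag{6}$$

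### 4.1 Optimal Communication for Every Design

**Theorem 4.1.** *Suppose that all machines have the same design $X$, and that their number is unrestricted.*

*(a) Every $\varepsilon$-accurate scheme has cost $\Omega\big(1/(\Gamma K\log d)\big)$. If $\Gamma=0$, there is no such scheme.*

*(b) If $\Gamma>0$, let $B=\lceil2/\Gamma\rceil$. There is a $7\varepsilon$-accurate scheme with cost $\tilde O(K^3B)$, which uses $\tilde O(K^2B)$ machines and $\tilde O(K)$ rounds.*

For support recovery $\varepsilon=7\varepsilon=0$, so both parts concern exactly the same task. When $K=d^{o(1)}$ and the other parameters are polynomial in $d$, the optimal cost is $\lceil1/\Gamma\rceil$ up to a factor $d^{o(1)}$. In this regime, going beyond $\tilde O(K)$ rounds does not improve the exponent for any design.

The next two theorems treat a given network.

**Theorem 4.2.** *For every prior $\pi$, every $c\in\mathbb R^d$ and $\tau>0$, and every scheme of cost at most $B$,*
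$$\Pr[\rho(\hat\theta,\theta)\le\varepsilon]\le p(\pi)+11\Big(\tau B+\max_{J\subseteq[M],\,|J|\le B}\ \sum_{m\in J}\psi_m(\pi,c,\tau)\Big)^{1/2},\tag{7}$$
*where $\theta\sim\pi$. In particular, an $\varepsilon$-accurate scheme of cost $B\geq 1$ exists only if $\Psi\big(1/(20000B)\big)\ge10^{-4}$.*

**Theorem 4.3.** *Let $B\ge M$ and suppose that $\Psi(1/B)\ge10^{-4}$. Then Average-and-Vote is $7\varepsilon$-accurate on the $\tilde O(K^2)$-fold network. It has cost $\tilde O(K^3B)$ and uses $\tilde O(K)$ rounds.*

Up to the stated factors, the criterion is as follows. A network can solve the problem with $B$ bits exactly when, for every diffuse prior, the eigenvalues of $S_1,\dots,S_M$ that exceed $1/B$ have expected sum at least a constant.

### 4.2 Incoherent Frames

We now consider support recovery as $d\to\infty$. The parameters $K$, $r\in(0,1)$, $\alpha>0$ and $\nu\in(0,1]$ are fixed, and there are $M=\lceil d^\alpha\rceil$ machines.

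**Assumption 4.1 (Designs).** The columns have unit norm, and $\mu_{\max}=\max_m\max_{i\ne j}|\langle x_i^{(m)},x_j^{(m)}\rangle|\to0$. In addition, $n\le d^{\nu+o(1)}$ and $\max_m\|X^{(m)}\|^2\le d^{1-\nu+o(1)}$.

This holds for orthogonal designs with $\nu=1$. It holds with high probability for column-normalized Gaussian designs with $\lceil d^\nu\rceil$ rows.

**Assumption 4.2 (SNR).** The set $\Theta$ consists of all vectors with exactly $K$ nonzero entries, each of magnitude in $[\theta_{\min},\theta_{\max}]$. Here $\theta_{\min}=\sigma\sqrt{2r\log d}\le\theta_{\max}\le\sigma d^{O(1)}$.

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, the minimal cost of exact support recovery is $d^{\beta+o(1)}$, where*
$$\beta=\min\big\{\nu,\ 1-r-2\sqrt{r\bar\alpha}\big\},\qquad\bar\alpha=\min\{\alpha,(1-\sqrt r)^2\}.\tag{8}$$
*For fixed $\beta'<\beta$, the worst-case success probability of every scheme of cost $d^{\beta'}$ tends to zero. The second term in the minimum is attained with $O(ndK)$ operations per machine, and with no knowledge of the designs at the center.*

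With enough machines, the exponent is $\min\{\nu,(1-\sqrt r)^2\}$. If $\alpha<\nu$ and $r<(1-\sqrt\alpha)^2$, then $\beta>\alpha$. Hence $O(K\log d)$ bits per machine do not suffice, as conjectured by Amiraz et al. (2022b). Their machine count has the optimal exponent whenever $\nu\ge(1-\sqrt r)^2$.

**Remark 4.1.** Let $K=1$, with an unrestricted number of machines and $\Theta$ as in Assumption 4.2. The following two designs are built from orthonormal vectors, and both have coherence $1/2$.

- The design $x_j=(e_0+e_j)/\sqrt2$, $j\le d$, gives an orthogonal problem with SNR $r/2$. Its exponent is $(1-\sqrt{r/2})^2$.
- The design $x_{ij}=(e_i+e_{ij})/\sqrt2$, $i,j\le\sqrt d$, is solved by finding $i$ and then $j$. Each step is an orthogonal problem of dimension $\sqrt d$ and SNR $r$. Its exponent is $(1-\sqrt r)^2/2$.

The lower bounds follow from the proof of Theorem 4.4, whose prior fixes the amplitude at $\theta_{\min}$. In the second design one also fixes $i$. At $r=1/2$ the exponents are $0.25$ and about $0.043$.

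We now compare these results to earlier work. The guarantees of Amiraz et al. (2022a,b) and Fonseca and Nadler (2023) are upper bounds for orthogonal, incoherent or well-conditioned Gaussian designs. The distributed data processing inequality of Braverman et al. (2016) assumes a bounded likelihood ratio and loses a factor proportional to that bound. Under Assumption 4.2 the relevant ratios are polynomial in $d$. We use their method of reducing to a single machine, with a new single-machine inequality.

General characterizations are known for statistical queries and local privacy (Feldman, 2017; Chen and Rakhlin, 2025). The reductions between queries and communication lose polynomial factors (Steinhardt et al., 2016), so they do not determine exponents. Tight communication-constrained rates are also known for two simple hypotheses (Kazemi et al., 2025). We know of no earlier matching bounds for an arbitrary design and SNR.

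## 5 DISCUSSION

Averaging and voting correspond to two sources of large posterior eigenvalues. Averaging uses directions that are already prominent under the center's weights. Voting uses directions that become prominent only after a machine sees its data. Theorems 4.2 and 4.3 show that these two mechanisms suffice for every design.

Three questions remain open. First, the powers of $K$ in our bounds do not match, so the exponent is not determined when $K$ is polynomial in $d$. Second, the lower bounds apply when each design is known only to its own machine, but the general upper bound does not. Third, Average-and-Vote works with a net of size exponential in $K$ and a voting rule defined by a minimax problem. It would be interesting to find which designs, beyond those of Theorem 4.4, admit a scheme that is both fast and optimal in communication.

## A PROOFS

Sections A.1–A.4 derive the four theorems from lemmas, which are proved in Sections A.5–A.7.

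**Preliminaries.** By rescaling the designs in Theorems 4.1–4.3, and $\theta$ in Theorem 4.4, we take $\sigma=1$. Since
$$\operatorname{tr}A_+=\max\{\operatorname{tr}(QA):0\preceq Q\preceq I\},$$
the map $A\mapsto\operatorname{tr}A_+$ is convex, monotone and subadditive. We write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $d_H$ dominates total variation, and $d_H^2$ is jointly convex and at most the Kullback–Leibler divergence.

For a sum $Z$ of independent $[0,1]$-valued variables, $\mathrm Ee^{Z}\le e^{2\mathrm EZ}$ and $\mathrm Ee^{-Z}\le e^{-\mathrm EZ/2}$. Hence
$$\Pr[Z>2\mathrm EZ+h]\le e^{-h},\qquad\Pr[Z<\mathrm EZ/2-h]\le e^{-h}.\tag{9}$$

### A.1 Proof of Theorem 4.2

The main step concerns a single machine, whose index we omit.

**Lemma A.1.** *Let $W$ be a function of $y$ with finitely many values and Shannon entropy $H(W)$. Then*
$$d_H^2(P_{\theta,W},P_\theta\otimes P_W)\le8\tau H(W)+30\,\psi(\pi,c,\tau).$$

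It suffices to prove (7) for each fixed value of the random coins, so we assume the scheme is deterministic. For $J\subseteq[M]$, let $\Pi_{\theta,J}$ be the law of the transcript under the following independent inputs. A machine in $J$ has $y^{(m)}\sim\mathcal N(X^{(m)}\theta,I)$. Every other machine draws its own independent parameter from $\pi$ and generates its response from it. The law $\Pi_\emptyset=\Pi_{\theta,\emptyset}$ does not depend on $\theta$.

**Lemma A.2** (Jayram, 2009; Braverman et al., 2016)**.** $\ d_H^2(\Pi_{\theta,[M]},\Pi_\emptyset)\le4\sum_md_H^2(\Pi_{\theta,\{m\}},\Pi_\emptyset)$.

*Proof of Theorem 4.2.* Let $B_m$ be the number of bits sent by machine $m$, and let $\mathrm E_\emptyset$ refer to the inputs that define $\Pi_\emptyset$. Fix the inputs of all machines other than $m$. They determine whether $m$ ever speaks. If it does not, the transcript is constant.

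If it does, the transcript is a function $W$ of $y^{(m)}$, determined by the string that $m$ sends. These strings form a prefix-free set, so $H(W)$ is at most their expected length. Convexity of $d_H^2$ and Lemma A.1 give
$$\mathrm E_\theta\,d_H^2(\Pi_{\theta,\{m\}},\Pi_\emptyset)\le\mathrm E_\emptyset\big[8\tau B_m+30\,\psi_m\mathbb 1\{B_m>0\}\big].$$
We have $\sum_mB_m\le B$, so at most $B$ machines speak. By Lemma A.2,
$$\mathrm E_\theta\,d_H^2(\Pi_{\theta,[M]},\Pi_\emptyset)\le120\Big(\tau B+\max_{|J|\le B}\sum_{m\in J}\psi_m\Big).$$
A transcript drawn from $\Pi_\emptyset$, independently of $\theta$, gives a correct answer with probability at most $p(\pi)$. Bounding total variation by $d_H$ and applying Jensen's inequality proves (7). The last claim follows from $(0.15/11)^2-1/20000>10^{-4}$. ∎

### A.2 Proof of Theorem 4.3

We first assume that the true vector $\theta^*$ lies in a finite set $\Theta_0\subseteq\Theta$ of size $N$. Put $\gamma=10^{-4}$ and $\tau=1/B$, so that $\Psi(\tau)\ge\gamma$. Define
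$$L=\log_2(2NB),\quad\ell=\log(2LB),\quad R^2=32\log(100NM),\quad T=\lceil4L\rceil,\quad\delta=\frac1{100T},$$
$$h=\log\frac8\delta,\qquad\Lambda_0=\frac{\tau}{8\log(4R^2/\tau)},\qquad\tau'=\frac{\Lambda_0}{25000},\qquad s_0=\frac{404R^2}{\Lambda_0}.$$
Then $R^2=O(L)$ and $h=O(\ell)$. Both $R^2/\tau'$ and $s_0$ are $O(L\ell B)$.

In step 1 of Algorithm 2, machine $m$ sends its least squares estimate $\hat\theta_m\in\Theta_0$. We set
$$V=\{\theta\in\Theta_0:\|X^{(m)}(\theta-\hat\theta_m)\|\le R/2\text{ for all }m\}.$$
A candidate with $\|X^{(m)}(\theta-\theta^*)\|>R/2$ fits as well as $\theta^*$ with probability at most $e^{-R^2/32}$. Thus $\theta^*\in V$ with probability at least $0.99$. In all cases,
$$\|X^{(m)}(\theta-\theta')\|\le R\qquad\text{for all }\theta,\theta'\in V\text{ and all }m.\tag{10}$$
If $V$ is empty, or step 3 has no solution, the output is arbitrary.

**Lemmas for one stage.** Given orthogonal projections $P_m$, write $\|z\|_P^2=\sum_m\|P_mX^{(m)}z\|^2$. Call $U\subseteq V$ a *cluster* if $w(U)>1/8$ and $\|\theta-\theta'\|_P^2\le\gamma/4$ for all $\theta,\theta'\in U$. Let $w_U$ be $w$ conditioned on $U$, let $c$ be its mean, and define $v_m$ by (2). By convexity, every $\theta\in U$ satisfies $\|v_m(\theta)\|\le R$ and $\|\theta-c\|_P^2\le\gamma/4$.

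The first lemma chooses the directions to be averaged.

**Lemma A.3.** *There are projections of total rank at most $64R^2/\tau'$ such that $\mathrm E_{w_U}[v_mv_m^\top]\preceq\tau'I$ for every cluster $U$ and every $m$.*

The second lemma chooses the tentative answer.

**Lemma A.4.** *For every $c$ there is a vector $a(c)$ such that $\sum_m\psi_m(\pi,c,\tau)\ge\gamma$ for every prior $\pi$ supported on $\{\theta:\rho(\theta,a(c))>3\varepsilon\}$.*

The third is the compression lemma. Define $\operatorname{price}(b)=\operatorname{size}(b)/s_0$. A ballot is *admissible* if
$$\operatorname{price}(b)\le1/2\qquad\text{and}\qquad w_U(A(b))\le\operatorname{price}(b)/300.$$
There are finitely many admissible ballots, and the empty ballot is one of them.

**Lemma A.5.** *Suppose that $v=v_m$ satisfies $\|v\|\le R$ on $U$ and $\mathrm E_{w_U}[vv^\top]\preceq\tau'I$. For every probability measure $\omega$ on $U$ there is an admissible ballot $b$ with*
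$$\omega(A(b))-\operatorname{price}(b)\ge\frac1{2R^2}\operatorname{tr}\big(\mathrm E_\omega[vv^\top]-\tau/2\big)_+ .$$

We combine these lemmas as follows.

**Lemma A.6.** *A stage can be carried out with $O(L\ell)$ copies of each machine, $O(L^2\ell^2B)$ bits and three rounds. It always returns a set with $w(G)\le1/8$. If $\theta^*\in V$, then with probability at least $1-\delta$, either $\theta^*\in G$ or $\rho(\theta^*,a)\le3\varepsilon$.*

*Proof. Averaging.* Take the projections of Lemma A.3, and let $k$ be their total rank. If $k=0$, put $U=V$. Otherwise fix $\theta_0\in V$ and orthonormal bases for the ranges of the $P_m$.

Each of $q_1=\lceil512\gamma^{-1}\log(4N/\delta)\rceil$ fresh copies of machine $m$ sends the coordinates of $P_m(y^{(m)}-X^{(m)}\theta_0)$. They are clipped at magnitude $R+\sqrt{2\log(8q_1k/\delta)}$ and rounded to multiples of $\sqrt{\gamma/k}/16$. This costs $O(q_1k\ell)=O(L^2\ell^2B)$ bits. By (10), clipping occurs with probability at most $\delta/4$.

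Let $z(\theta)\in\mathbb R^k$ collect the coordinates of the vectors $P_mX^{(m)}(\theta-\theta_0)$. Without clipping, the averaged message is $z(\theta^*)+g+e$, where $g\sim\mathcal N(0,I/q_1)$ and $\|e\|\le\sqrt\gamma/16$. The center picks $\tilde\theta\in V$ for which $z(\tilde\theta)$ is closest to the average, and sets
$$U=\{\theta\in V:\|\theta-\tilde\theta\|_P\le\sqrt\gamma/4\}.$$
A candidate with $\|\theta-\theta^*\|_P>\sqrt\gamma/4$ can be picked only if the component of $g$ along $z(\theta)-z(\theta^*)$ is at least $\sqrt\gamma/16$. This has probability at most $e^{-q_1\gamma/512}\le\delta/(4N)$. Hence $\theta^*\in U$ with probability at least $1-\delta/2$.

If $w(U)\le1/8$, we are done. Otherwise $U$ is a cluster. Put $a=a(c)$ and $U'=\{\theta\in U:\rho(\theta,a)>3\varepsilon\}$. If $U'$ is empty, return $G=\emptyset$.

*The voting rule.* Let $\pi$ be a prior on $U'$, and let $\tilde S_m=\mathrm E[v_mv_m^\top\mid y^{(m)}]$. Since $S_m\preceq2P_mS_mP_m+2\tilde S_m$, Lemma A.4 gives
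$$\gamma\le2\,\mathrm E\|\theta-c\|_P^2+2\sum_m\mathrm E\operatorname{tr}(\tilde S_m-\tau/2)_+ .$$
The last sum is therefore at least $\gamma/4$. Apply Lemma A.5 to the posterior of each machine. This gives admissible ballots $b_m=b_m(y^{(m)})$ for which the payoffs
$$F(\theta)=\sum_m\mathrm E\big[\mathbb 1\{\theta\in A(b_m)\}-\operatorname{price}(b_m)\,\big|\,\theta\big]$$
have $\pi$-average at least $\gamma/(8R^2)$.

As the machines range over randomized rules with admissible ballots, the vectors $(F(\theta))_{\theta\in U'}$ form a convex set. Suppose this set missed the open orthant where all coordinates exceed $\gamma/(10R^2)$. A separating hyperplane would give a prior under which every rule has average payoff at most $\gamma/(10R^2)$, a contradiction. So there are rules with
$$F(\theta)>\gamma/(10R^2)\qquad\text{for all }\theta\in U'.\tag{11}$$

*Counting the votes.* Each of $q_2=\lceil110R^2h/\gamma\rceil$ fresh copies of each machine applies its rule and reports the size of its ballot. Let $Z$ be the total price. The center selects each ballot independently with probability $16h/(Z+16h)$. If the selected prices sum to more than $33h$, it returns $G=\emptyset$. Otherwise it requests the selected ballots, and $G$ is the set of candidates approved by at least $h$ of them. Admissibility and Markov's inequality give
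$$w(G)\le w_U(G)\le33/300<1/8 .$$
The sizes cost $O(q_2M\ell)$ bits and the ballots cost $O(hs_0L)$ bits. Both are $O(L^2\ell^2B)$.

Suppose that $\theta^*\in U'$, and let $Z^*$ count all ballots that approve it. By (11), $\mathrm EZ^*\ge\mathrm EZ+11h$. By (9), with probability at least $1-2e^{-h}$,
$$Z^*\ge\mathrm EZ/2+4.5h\ge(Z+16h)/4 .$$
Condition on such ballots. The expected number of selected ballots that approve $\theta^*$ is at least $4h$, and the expected selected price is at most $16h$. By (9) again, with probability at least $1-2e^{-h}$, that number is at least $h$ and that price is at most $33h$. In this case $\theta^*\in G$. The total failure probability is at most $\delta/2+4e^{-h}=\delta$. ∎

*Proof of Theorem 4.3.* Every stage uses fresh copies. Hence with probability at least $0.98$, we have $\theta^*\in V$ and all $T$ stages succeed. Before normalization, a stage multiplies the total weight by at most $9/8$. If $\theta^*\in G_t$ in $j$ stages, then $2^j/N\le(9/8)^T$, so
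$$j\le T/4+T\log_2(9/8)<T/2 .$$
Thus $\theta^*$ is within $3\varepsilon$ of more than half of the answers. The output has the same property, and so it is within $6\varepsilon$ of $\theta^*$. In total we use $q=O(L^2\ell)$ copies, $O(L^3\ell^2B)$ bits and $O(L)$ rounds.

It remains to choose the net. For each support set and each cell of a grid of mesh $\eta$, keep one vector of $\Theta$ with that support in that cell, if there is one. Then $N\le(d+1)^K(2\theta_{\max}/\eta+2)^K$. Every $\theta\in\Theta$ has a representative $\theta'$ with the same support and $\|\theta-\theta'\|_1\le K\eta$.

By Pinsker's inequality, the laws of all the data under $\theta$ and $\theta'$ are within total variation $\sqrt{qM}K\eta x_{\max}/2$. The number $q$ depends only polylogarithmically on $\theta_{\max}/\eta$. We may therefore take $\theta_{\max}/\eta$ polynomial in the parameters listed in Section 2, so that this distance is at most $0.05$ and $\rho(\theta,\theta')\le\varepsilon$. Then $L=\tilde O(K)$ and the scheme is $7\varepsilon$-accurate. ∎

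### A.3 Proof of Theorem 4.1

The following lemma shows that the top eigenvalue controls the whole upper part of the spectrum.

**Lemma A.7.** *If $g>0$ and $\mathrm E\|S\|\le g$, then $\psi(\pi,c,40g)=O(gK\log d)$.*

For part (a), take any $g>\Gamma$, and choose a diffuse $\pi$ and a vector $c$ with $\mathrm E\|S\|\le g$. Apply (7) with $\tau=40g$. Lemma A.7 gives $BgK\log d=\Omega(1)$. Now let $g\downarrow\Gamma$.

For part (b), take $M=B=\lceil2/\Gamma\rceil$. For every diffuse $\pi$ and every $c$,
$$\psi(\pi,c,1/B)\ge\mathrm E\|S\|-1/B\ge\Gamma/2 .$$
Hence $\Psi(1/B)\ge1$, and Theorem 4.3 applies. ∎

### A.4 Proof of Theorem 4.4

Write $a=\sqrt{2r\log d}$. All estimates are uniform over the machines, whose index we omit.

**Lower bound.** Fix $0\le\beta'<\beta$ and $\eta>0$ with $\beta'+8\eta<\beta$. Put
$$B=d^{\beta'},\qquad\tau=d^{-\beta'-\eta},\qquad\kappa=d^{-\beta'-5\eta}.$$
Then $r+\eta<1$, and $\|X\|^2/d\le\kappa$ for large $d$. Let $c=a(e_1+\dots+e_{K-1})$ and $\theta=c+ae_k$, where $k$ is uniform on $\mathcal J=\{K,\dots,d\}$. Define
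$$g_j=\langle x_j,\xi\rangle,\qquad\lambda_j=d^{-1}e^{ag_j-a^2/2}.$$

**Lemma A.8.** *For every fixed $C$ and all large $d$, with probability at least $1-d^{-C}$,*
$$\sum_{j\in\mathcal J\setminus\{k\}}\lambda_j\ge d^{-\eta}\qquad\text{and}\qquad\Big\|\sum_{j\in\mathcal J}\min(\lambda_j,\kappa)\,x_jx_j^\top\Big\|\le\kappa d^\eta.\tag{12}$$

The posterior probability $\pi_y(j)$ is proportional to $\lambda_je^{a^2\langle x_j,x_k\rangle}$. The last factor is $d^{2r}$ for $j=k$ and $d^{o(1)}$ otherwise. Thus on the event (12),
$$\pi_y(j)\le d^{2\eta}\lambda_j\quad(j\ne k),\qquad\pi_y(k)\le d^{2\eta+r-1}e^{ag_k}.$$

Split $S=a^2\sum_j\pi_y(j)x_jx_j^\top$ according to whether $\pi_y(j)\le\kappa$. On (12), the terms with $\pi_y(j)\le\kappa$ sum to a matrix of norm at most $a^2\kappa(1+d^{3\eta})\le\tau$. The other terms have expected trace $a^2\Pr[\pi_y(k)>\kappa]$. On (12), the event $\pi_y(k)>\kappa$ requires
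$$ag_k>(1-r-\beta'-7\eta)\log d\ge(2\sqrt{r\bar\alpha}+\eta)\log d,$$
which has probability $d^{-\bar\alpha-\Omega(1)}$. Outside (12) we use $\operatorname{tr}S=a^2$. Altogether, $\psi_m(\pi,c,\tau)\le d^{-\bar\alpha-\Omega(1)}$.

We also have $\min(M,B)\le2d^{\bar\alpha}$. This is clear if $\bar\alpha=\alpha$. Otherwise $\bar\alpha=(1-\sqrt r)^2=1-r-2\sqrt{r\bar\alpha}>\beta'$. Since $\tau B\to0$ and $p(\pi)\to0$, the right side of (7) tends to zero.

**Upper bound.** We combine DJ-OMP with the longer lists of Amiraz et al. (2022a) and a verification step. The support is found in $K$ steps, each using fresh machines.

Given the current set $s\subsetneq\operatorname{supp}\theta$, a machine computes $z_j=\langle x_j,(I-P_s)y\rangle$ for $j\notin s$, where $P_s$ projects onto its columns in $s$. Let $A=\max_{j\notin s}|\theta_j|\ge a$, attained at $k$. Since $\|P_sx_j\|=O(\mu_{\max})$,
$$z_j=\theta_j+o(A)+N_j,$$
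where the $o(A)$ term is deterministic. The $N_j$ are centered and jointly Gaussian, with variances in $[1-o(1),1]$ and covariances $o(1)$.

Fix a small $\eta>0$. Each of $\lfloor d^{\bar\alpha}/(2K)\rfloor$ machines sends the indices of its $l=\lceil d^{1-(\sqrt r+\sqrt{\bar\alpha})^2+5\eta}\rceil$ largest values $|z_j|$. Put
$$u=(\sqrt{\bar\alpha}-\eta)\sqrt{2\log d},\qquad u'=(\sqrt r+\sqrt{\bar\alpha}-2\eta)\sqrt{2\log d}.$$
The event $\operatorname{sign}(\theta_k)N_k\in[u,u+1]$ has probability $d^{-(\sqrt{\bar\alpha}-\eta)^2+o(1)}$. On it, $|z_k|>|z_j|$ for every non-support index $j$ with $|N_j|\le u'$.

Given such a value of $N_k$, the other $N_j$ have means $o(\sqrt{\log d})$ and variances at most one. Since $\sqrt r+\sqrt{\bar\alpha}\le1$, the expected number with $|N_j|>u'$ is $o(l)$. By Markov's inequality, $k$ is then sent with conditional probability $1-o(1)$. Hence, with probability tending to one, some machine sends $k$. In total, $O(d^{1-r-2\sqrt{r\bar\alpha}+5\eta})$ indices are sent.

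Next, $\lceil\log d\rceil$ further machines send $z_j$ for these indices, clipped at a suitable power of $d$ and rounded to integers. The center adds the index whose average has the largest magnitude. With probability tending to one, all averaged noise terms are $O(1)$, so this index is in the support. As $\eta$ is arbitrary, we obtain the exponent $1-r-2\sqrt{r\bar\alpha}$.

For the exponent $\nu$, the verifying machines instead send $y$ itself, with $O(\log d)$ bits per entry. The center then computes all the $z_j$, and no lists are needed. ∎

### A.5 Proofs of Lemmas A.1, A.2 and A.7

We use stochastic localization (Eldan, 2013) in its filtering form (El Alaoui and Montanari, 2021). Its links with entropy contraction and data processing appear in Chen and Eldan (2022) and Klartag and Ordentlich (2024).

Let $t=X(\theta-c)$ and $Y_s=st+\xi_s$ for $s\in[0,1]$, where $\xi_s$ is a standard Brownian motion. We identify $Y_1$ with $y-Xc$, and note that it is sufficient for the whole path. Let $\mathcal F_s$ be the filtration of $Y$. Let $\pi_s$ be the posterior given $\mathcal F_s$, and let $\bar t_s$ and $C_s$ be the posterior mean and covariance of $t$.

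The innovation $\hat\xi_s=Y_s-\int_0^s\bar t_u\,du$ is an $\mathcal F_s$-Brownian motion. The ratio $D_s(\theta)=\pi_s(\theta)/\pi(\theta)$ satisfies
$$dD_s(\theta)=D_s(\theta)\langle t(\theta)-\bar t_s,d\hat\xi_s\rangle .\tag{13}$$
Since $C_s\preceq\mathrm E[S\mid\mathcal F_s]$, Jensen's inequality gives
$$\mathrm E\operatorname{tr}(C_s-\tau)_+\le\psi(\pi,c,\tau),\qquad\mathrm E\|C_s\|\le\mathrm E\|S\|.\tag{14}$$
The prior has finite support, so all stochastic exponentials below have bounded integrands and are martingales.

*Proof of Lemma A.1.* Write $\psi=\psi(\pi,c,\tau)$. We first remove the directions of large posterior variance, at a Hellinger cost of order $\psi$. We then show that the remaining directions contribute order $\tau$ per bit.

Let $J_s$ project onto the eigenvectors of $C_s$ with eigenvalue above $2\tau$. Define $D^{\rm hi}$ and $D^{\rm lo}$ as in (13), with $t-\bar t_s$ replaced by $J_s(t-\bar t_s)$ and $(I-J_s)(t-\bar t_s)$, respectively. These two vectors are orthogonal, so $D=D^{\rm hi}D^{\rm lo}$. Let $\zeta(\theta)$ be the first time at which $D^{\rm hi}_s(\theta)=1/4$, or $\infty$ if there is none. Put $\bar D_s=D^{\rm lo}_{s\wedge\zeta}$.

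Let $\mathbb Q$ be the product of $\pi$ and the marginal law of the path $Y$. The true joint law $\mathbb P$ has density $D_1$ with respect to $\mathbb Q$. Let $\mathbb P^{\rm lo}$ and $\bar{\mathbb P}$ be the probability measures with densities $D_1^{\rm lo}$ and $\bar D_1$.

*Step 1.* Under $\mathbb P$ we have $d\hat\xi_s=(t-\bar t_s)ds+d\xi_s$. Using $x\mathbb 1\{x>2\tau\}\le2(x-\tau)_+$ and (14),
$$d_H^2(\mathbb P,\mathbb P^{\rm lo})\le\mathrm E_{\mathbb P}\log D_1^{\rm hi}=\frac12\int_0^1\mathrm E\operatorname{tr}(J_sC_s)\,ds\le\psi .$$
Let $\mathcal E=\{\zeta\le1\}$. Optional stopping gives $\mathbb P(\mathcal E)=\mathbb P^{\rm lo}(\mathcal E)/4$. Hence
$$\mathbb P^{\rm lo}(\mathcal E)/4=\Big(\sqrt{\mathbb P^{\rm lo}(\mathcal E)}-\sqrt{\mathbb P(\mathcal E)}\Big)^2\le\psi .$$
The measures $\mathbb P^{\rm lo}$ and $\bar{\mathbb P}$ agree outside $\mathcal E$, so $d_H^2(\mathbb P^{\rm lo},\bar{\mathbb P})\le2\mathbb P^{\rm lo}(\mathcal E)\le8\psi$. Therefore
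$$d_H^2(\mathbb P,\bar{\mathbb P})\le(1+\sqrt8)^2\psi\le15\psi.\tag{15}$$

*Step 2.* Let $\bar\pi_s(\theta)=\pi(\theta)\bar D_s(\theta)$, and write $\bar\pi_s(f)=\sum_\theta\bar\pi_s(\theta)f(\theta)$. Put $u_s=\mathbb 1\{s<\zeta\}(I-J_s)(t-\bar t_s)$. For $s<\zeta$ we have $\bar D_s\le4D_s$, and so
$$\bar\pi_s(u_su_s^\top)\preceq4(I-J_s)C_s(I-J_s)\preceq8\tau I .$$
For a fixed function $f$, we have $d\bar\pi_s(f)=\langle\bar\pi_s(fu_s),d\hat\xi_s\rangle$. By Cauchy–Schwarz,
$$\|\bar\pi_s(fu_s)\|^2\le8\tau\,\bar\pi_s(f^2).\tag{16}$$

The right side is the variance rate of a Feller branching diffusion, and we borrow the form of its Laplace transform. For a function $f<1$, put $f_s=f/(1-(1-s)f)$, so that $\partial_sf_s=-f_s^2$. The process $\bar\pi_s(f_s)/(4\tau)$ has drift $-\bar\pi_s(f_s^2)/(4\tau)$. By (16), its quadratic variation has rate at most $\bar\pi_s(f_s^2)/(2\tau)$. Its exponential is thus a supermartingale, and
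$$\mathrm Ee^{Z(f)}\le1,\qquad Z(f)=\frac1{4\tau}\Big[\bar\pi_1(f)-\pi\Big(\frac f{1-f}\Big)\Big].$$

Choose a function $f^i<1$ for each value $i$ of $W$, and let $p_i=\Pr[W=i]$. Then
$$\mathrm E\big[p_We^{Z(f^W)}\big]\le\sum_ip_i\,\mathrm Ee^{Z(f^i)}\le1 .$$
Jensen's inequality gives $\mathrm EZ(f^W)\le H(W)$, that is,
$$\sum_{\theta,i}\Big[\bar{\mathbb P}(\theta,W=i)f^i(\theta)-\mathbb Q(\theta,W=i)\frac{f^i(\theta)}{1-f^i(\theta)}\Big]\le4\tau H(W).$$
For $p,q\ge0$ we have $\sup_{f<1}[pf-qf/(1-f)]=(\sqrt p-\sqrt q)^2$. Optimizing each term yields
$$d_H^2(\bar{\mathbb P}_{\theta,W},\mathbb Q_{\theta,W})\le4\tau H(W).$$
Together with (15), data processing and the triangle inequality, this proves the lemma. ∎

*Proof of Lemma A.2.* We recall Jayram's argument, omitting $\theta$. The probability of a transcript is a product with one factor per machine. For disjoint sets $I,J$ this gives $\Pi_I\Pi_J=\Pi_{I\cup J}\Pi_\emptyset$ pointwise, and hence $d_H(\Pi_I,\Pi_J)=d_H(\Pi_{I\cup J},\Pi_\emptyset)$.

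Put $F(J)=d_H^2(\Pi_J,\Pi_\emptyset)$. As $d_H$ is a Euclidean distance, disjoint sets $J_1,\dots,J_k$ satisfy
$$\sum_{i<j}F(J_i\cup J_j)\le k\sum_iF(J_i).$$
For even $k$, a uniform perfect matching contains each pair with probability $1/(k-1)$. So we can merge the sets in pairs while multiplying $\sum_iF(J_i)$ by at most $k/(k-1)$. Start with the singletons, padded with empty sets to a power of two, and iterate. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

*Proof of Lemma A.7.* Let $\hat\theta$ be the best $K$-sparse least squares fit, and put $\hat t=X(\hat\theta-c)$. Then $\|\hat t-t\|$ is at most twice the norm of the projection of $\xi$ onto some span of at most $2K$ columns. By a union bound, there is $R_0\ge1$ with $R_0^2=O(K\log d)$ such that $\Pr_\theta[\|\hat t-t\|\le R_0/2]\ge1/2$ for all $\theta$.

On this event, $\|t\|>R_0$ implies $\langle\hat t/\|\hat t\|,t\rangle^2\ge\frac34\|t\|^2$. Therefore
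$$\mathrm E\big[\|t\|^2\mathbb 1\{\|t\|>R_0\}\big]\le8g/3.\tag{17}$$

Let $S'=\mathrm E[tt^\top\mathbb 1\{\|t\|\le R_0\}\mid y]$. Put $f(x)=(\sqrt x-\sqrt{10g})_+^2$ and $\phi(y)=\sqrt{\operatorname{tr}f(S')}$. The function $f$ is continuously differentiable, and $xf'(x)^2=f(x)$. Differentiating the posterior gives
$$\nabla\phi^2=\operatorname{Cov}\big(t,\ t^\top f'(S')t\,\mathbb 1\{\|t\|\le R_0\}\,\big|\,y\big).$$
By Cauchy–Schwarz,
$$\|\nabla\phi^2\|^2\le R_0^2\|S\|\operatorname{tr}\big(f'(S')^2S'\big)=R_0^2\|S\|\phi^2 .$$
So $\phi$ is Lipschitz, and $\|\nabla\phi\|^2\le R_0^2\|S\|/4$ almost everywhere.

Let $\mathcal B=\{\theta:\Pr_\theta[\phi>0]>1/2\}$. For $\theta\notin\mathcal B$, Cauchy–Schwarz and the Gaussian Poincaré inequality give
$$\mathrm E[\phi^2\mid\theta]\le2\operatorname{Var}(\phi\mid\theta)\le R_0^2\,\mathrm E[\|S\|\mid\theta]/2 .$$
For $\theta\in\mathcal B$ we use $\phi^2\le R_0^2$.

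We claim that $\pi(\mathcal B)\le g$. Markov's inequality gives $\Pr[\phi>0]\le1/10$. So the mutual information between $\mathbb 1_{\mathcal B}(\theta)$ and $y$ satisfies
$$I(\mathbb 1_{\mathcal B};y)\ge\pi(\mathcal B)\,\mathrm{KL}\big(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(1/10)\big)\ge\pi(\mathcal B)/2 .$$
On the other hand, by (13), the martingale $p_s=\pi_s(\mathcal B)$ has quadratic variation of rate at most $p_s(1-p_s)\|C_s\|$. Itô's formula for the binary entropy of $p_s$, with (14), gives
$$I(\mathbb 1_{\mathcal B};y)\le\frac12\int_0^1\mathrm E\|C_s\|\,ds\le g/2 .$$
This proves the claim, and so $\mathrm E\phi^2\le3R_0^2g/2$. Finally, $(x-40g)_+\le4f(x)$. With (17), we get $\psi(\pi,c,40g)\le6R_0^2g+8g/3$. ∎

### A.6 Proofs of Lemmas A.3, A.4 and A.5

*Proof of Lemma A.3.* Start with $P_m=0$ for all $m$, and consider the potential
$$\sum_{\theta,\theta'\in V}w(\theta)w(\theta')\min\{\|\theta-\theta'\|_P^2,\,2R^2\}\le2R^2 .$$
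Suppose that the conclusion fails for a cluster $U$ and a machine $m$. Then some unit vector $u$ orthogonal to the range of $P_m$ has $\operatorname{Var}_{w_U}\langle u,X^{(m)}\theta\rangle>\tau'$. Add $u$ to this range.

No term of the potential decreases. For $\theta,\theta'\in U$, the new value of $\|\theta-\theta'\|_P^2$ is at most $\gamma/4+R^2\le2R^2$, by (10). So the potential increases by at least $2w(U)^2\tau'>\tau'/32$. This can happen at most $64R^2/\tau'$ times. ∎

*Proof of Lemma A.4.* Call a prior *weak* if $\sum_m\psi_m(\pi,c,\tau)<\gamma$. Since $\Psi(\tau)\ge\gamma$, a weak prior puts mass above $3/4$ on some $\rho$-ball of radius $\varepsilon$.

The function $\psi_m$ is convex in $\pi$. Indeed, the matrix $S_m$ of a mixture is the conditional expectation, given $y^{(m)}$, of the matrix of the component that was drawn. So mixtures of weak priors are weak.

If there is no weak prior, any $a(c)$ works. Otherwise take a weak prior $\pi_1$, and let $a(c)$ be the center of its ball. Let $\pi_2$ be any weak prior. Some ball of radius $\varepsilon$ has mass above $3/4$ under $(\pi_1+\pi_2)/2$, and hence mass above $1/2$ under each of $\pi_1$ and $\pi_2$. It meets both the ball around $a(c)$ and the support of $\pi_2$. Thus this support contains a point within $3\varepsilon$ of $a(c)$. ∎

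*Proof of Lemma A.5.* We first construct one list. Let $\omega'$ be a measure on $U$ of mass at most one, with $\|\int vv^\top d\omega'\|>\tau/2$. Define
$$\Lambda=\max_{u\in\mathbb R^n}\int\big(2\langle u,v\rangle-\|u\|^2\big)_+\,d\omega' .$$
If $v$ has $\omega'$-mean $u_F$ on a set $F$, then
$$\int_F\big(2\langle u,v\rangle-\|u\|^2\big)d\omega'=\omega'(F)\big(\|u_F\|^2-\|u-u_F\|^2\big).\tag{18}$$
In particular, $\omega'(F)\|u_F\|^2\le\Lambda$ for every $F$. It follows that for all $e\in\mathbb R^n$ and $x>0$,
$$\omega'\{\langle e,v\rangle\ge x\}\le\Lambda\|e\|^2/x^2.\tag{19}$$
For a unit top eigenvector $e$, integrating this tail bound gives
$$\tau/2<\int_0^{R^2}\omega'\{\langle e,v\rangle^2>x\}\,dx\le\tau/4+2\Lambda\log(4R^2/\tau).$$
Hence $\Lambda\ge\Lambda_0$.

Let $u$ attain the maximum, and let $F=\{\langle u,v\rangle\ge\|u\|^2/2\}$. By (18), $u=u_F$ and $\omega'(F)=\Lambda/\|u\|^2$. Put $k=\lceil100R^2/\|u\|^2\rceil\le101R^2/\|u\|^2$.

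Draw $k$ independent points from $\omega'$ conditioned on $F$, and let $z$ be the average of $v$ over them. Then $\mathrm E\|z-u\|^2\le R^2/k$. So some list of length $k$ has $\|z-u\|\le\|u\|/10$. Let $A$ be the set it approves.

On $F\setminus A$ we have $\langle u-z,v\rangle\ge(1/2-1.21/4)\|u\|^2\ge0.19\|u\|^2$. By (19), $\omega'(F\setminus A)\le\omega'(F)/2$. Therefore $\omega'(A)\ge\Lambda_0/(2\|u\|^2)$, and
$$\frac k{s_0}\le\frac{\omega'(A)}2 .\tag{20}$$
By Chebyshev's inequality under $w_U$,
$$w_U(A)\le\frac{16\tau'}{\|z\|^2}\le\frac{20\tau'}{\|u\|^2}\le\frac{\tau'k}{5R^2}\le\frac{k}{300s_0}.\tag{21}$$

We now build the ballot greedily. Start with $\omega'=\omega$. While $\|\int vv^\top d\omega'\|>\tau/2$, add a list as above and restrict $\omega'$ to the complement of its set. Each step removes at least one point, so the process stops. Summing (20) and (21) over the steps gives
$$\operatorname{price}(b)\le\omega(A(b))/2,\qquad w_U(A(b))\le\operatorname{price}(b)/300 .$$
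So $b$ is admissible. The part of $\mathrm E_\omega[vv^\top]$ from outside $A(b)$ has norm at most $\tau/2$. Hence
$$\operatorname{tr}\big(\mathrm E_\omega[vv^\top]-\tau/2\big)_+\le R^2\omega(A(b))\le2R^2\big(\omega(A(b))-\operatorname{price}(b)\big).\qquad∎$$

### A.7 Proof of Lemma A.8

Take $\mu>0$ with $\mu_{\max}\le\mu\to0$. Let $g_j'=\sqrt\mu\,z_0+\sqrt{1-\mu}\,z_j$, where $z_0,z_1,\dots$ are independent standard Gaussians. We use two known results.

- *Slepian–Kahane comparison* (Kahane, 1986). If $\Phi$ has bounded second derivatives and $\partial_i\partial_j\Phi\ge0$ for $i\ne j$, then $\mathrm E\Phi(g)\le\mathrm E\Phi(g')$. Also, $\Pr[\max_{j\in J}g_j<x]\le\Pr[\max_{j\in J}g_j'<x]$ for all $J$ and $x$.
- *Matrix Poincaré moment bound* (Huang and Tropp, 2020, Section 7). Let $F$ be a symmetric matrix-valued function of a standard Gaussian vector, smooth and with bounded derivatives. For every integer $p\ge1$ there is a constant $C_p$, depending only on $p$, such that
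$$\mathrm E\operatorname{tr}(F-\mathrm EF)^{2p}\le C_p\,\mathrm E\operatorname{tr}\Big(\sum_i(\partial_iF)^2\Big)^p .$$

*The first bound in (12).* We use a lower-tail estimate in the manner of Lopes and Yao (2022). Split $\mathcal J\setminus\{k\}$ into $\lceil d^{1-r-\eta}\rceil$ groups of size at least $d^{r+\eta}/4$. An index with $g_j\ge a$ has $\lambda_j\ge d^{r-1}$, so it suffices that each group contains one.

Fix $\eta'>0$ with $(1+\eta')^2r<r+\eta$. By the comparison inequality, a given group $J$ fails with probability at most
$$\Pr[\sqrt\mu\,z_0<-\eta'a]+\Pr\Big[\max_{j\in J}z_j<\frac{(1+\eta')a}{\sqrt{1-\mu}}\Big]\le d^{-r\eta'^2/\mu}+\exp(-d^{\Omega(1)}).$$
A union bound over the groups completes this part.

*The second bound in (12).* Let $\lambda(x)=d^{-1}e^{ax-a^2/2}$ and $f=\kappa\lambda/(\kappa+\lambda)$. Then $f\le\min(\lambda,\kappa)\le2f$ and $0\le f'\le af$. Put
$$F(\xi)=\sum_jf(g_j)x_jx_j^\top,\qquad D=\max_j\sum_lf(g_l)\langle x_j,x_l\rangle^2 .$$
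We have $\|\mathrm EF\|\le\|X\|^2/d\le\kappa$. The inequality $2\langle u,x_j\rangle\langle u,x_l\rangle\le\langle u,x_j\rangle^2+\langle u,x_l\rangle^2$ gives
$$\sum_i(\partial_iF)^2=\sum_{j,l}f'(g_j)f'(g_l)\langle x_j,x_l\rangle^2x_jx_l^\top\preceq a^2DF .$$
This matrix has rank at most $d$. Let $\phi=(\mathrm E\|F\|^{2p})^{1/2p}$ and $\Delta=(\mathrm ED^{2p})^{1/2p}$. The moment bound and Cauchy–Schwarz yield $\phi\le\kappa+(C_pd)^{1/2p}a\sqrt{\Delta\phi}$. Hence
$$\phi\le2\kappa+(C_pd)^{1/p}a^2\Delta.\tag{22}$$

For fixed $j$, the function $\big(\sum_lf(g_l)\langle x_j,x_l\rangle^2\big)^{2p}$ has nonnegative mixed derivatives. Its mean can therefore only increase when $g$ is replaced by $g'$. Write $\lambda(g_l')=Z\lambda_l'$, where $Z=e^{a\sqrt\mu z_0-a^2\mu/2}$. The $\lambda_l'$ have mean $1/d$ and are independent of each other and of $Z$. Then
$$\sum_lf(g_l')\langle x_j,x_l\rangle^2\le\kappa(1+Z)\sum_l\min(\lambda_l'/\kappa,1)\langle x_j,x_l\rangle^2 .$$
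The last sum has independent terms in $[0,1]$ and mean at most $\|X\|^2/(d\kappa)\le1$. By (9), each of its moments is bounded by a constant. The fixed moments of $Z$ are $d^{o(1)}$.

Summing over $j$ gives $\Delta\le\kappa d^{1/(2p)+o(1)}$. By (22), $\phi\le\kappa d^{2/p}$ for large $d$. Markov's inequality now yields
$$\Pr[2\|F\|>\kappa d^\eta]\le4^pd^{4-2p\eta}.$$
Taking $p$ sufficiently large completes the proof. ∎
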